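# Graceful degradation over a Gaussian wiretap channel: the achievable distortion curves to within a constant gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A memoryless Gaussian source is sent over a Gaussian wiretap channel of the same bandwidth. The information leakage rate to an eavesdropper of known SNR is at most $I_\epsilon$, and the transmitter knows only that the intended receiver has a higher SNR. We determine, to within 12 dB, all curves of unbiased signal to distortion ratio (SDR) against SNR that a single code can achieve. The gap is uniform in $I_\epsilon$ and in the eavesdropper's SNR.

For a fixed eavesdropper, it follows that the largest fraction of the optimal SDR that one code can guarantee at all higher SNRs is of order $1/\log(1/I_\epsilon)$ as $I_\epsilon\to0$, and is zero when $I_\epsilon=0$. We also find the distortion region exactly in two limits, in which the receivers' advantages over the eavesdropper are widely separated and all but the largest are small. In the first, separate source and channel coding is optimal for any number of receivers. In the second, with two receivers and $I_\epsilon=0$, hybrid coding is optimal. The main tool is a dimension-free differential inequality for the minimum mean square error (MMSE).

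## I. Introduction, System Model and Problem Statement

When a Gaussian source is sent over a Gaussian channel of the same bandwidth, uncoded transmission is optimal at every SNR at once [2]. The transmitter loses nothing by not knowing the channel. Wilson and Narayanan [1] asked how much of this robustness survives when the leakage to an eavesdropper is limited, and in particular when the leakage rate is zero. They studied the high-SNR exponent of codes that are optimal at a design SNR. Here we assume optimality at no SNR and ask which whole distortion curves are achievable.

We normalize the source variance and the power to one. The source is $V\sim\mathcal N(0,I_n)$. A code is any conditional law of $X\in\mathbb R^n$ given $V$ with $E|X|^2\le n$. A receiver with SNR $s$ knows $s$ and observes
$$Y_s=\sqrt s\,X+Z,\qquad Z\sim\mathcal N(0,I_n).$$
Its distortion and its unbiased SDR are
$$D(s)=\tfrac1nE\big|V-E[V|Y_s]\big|^2,\qquad \phi(s)=\frac1{D(s)}-1 .$$
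Thus $\phi(s)$ is the SNR of an uncoded link with the same distortion. The eavesdropper has SNR $s_e>0$, and the leakage rate of the code is $L=\frac1nI(V;Y_{s_e})$.

A nondecreasing curve $\phi:(s_e,\infty)\to[0,\infty)$ is *achievable* if some sequence of codes has $\limsup L\le I_\epsilon$ and $\limsup D(s)\le1/(1+\phi(s))$ for every $s>s_e$.

Logarithms are natural and $C(s)=\frac12\log(1+s)$. We assume $0\le I_\epsilon<C(s_e)$, since otherwise uncoded transmission is admissible. Define $s_0\in(0,s_e]$ by $C(s_0)=C(s_e)-I_\epsilon$. The wiretap converse [3], [4] states that, for $s'<s$,
$$I(V;Y_s)-I(V;Y_{s'})\le I(X;Y_s)-I(X;Y_{s'})\le n[C(s)-C(s')].\tag{1}$$
With the rate distortion bound, this gives the outer bound used in [1]:
$$\phi(s)\le\phi^*(s):=\frac{s-s_0}{1+s_0}.\tag{2}$$
A transmitter that knows $s$ attains it [1], [5]. We call $\eta(s)=\phi(s)/\phi^*(s)$ the *efficiency*, and measure the receiver's advantage by
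$$u(s)=1-\frac{s_0}s,\qquad d\log u=\frac{s_0\,ds}{s(s-s_0)},\qquad \lambda:=u(s_e)=(1-e^{-2I_\epsilon})\frac{1+s_e}{s_e}.$$

Our main result says that efficiency is a limited resource, which must be shared among the octaves of $u$.

**Theorem 1.** *For a nondecreasing curve $\phi\geq 0$, let*
$$\operatorname{cost}(\phi)=5\sup_{s>s_e}\eta(s)+\int_{s_e}^\infty\eta\;d\log u .$$
*If $\operatorname{cost}(\phi)\le1$, then $\phi$ is achievable. If $\phi$ is achievable, then $\eta\le1$ and $\int_{s_e}^\infty\eta\,d\log u\le10.5$, so $\operatorname{cost}(\phi)\le15.5$.*

The cost is homogeneous in $\phi$, so the two conditions differ by a factor of $15.5$, which is less than 12 dB.

**Corollary 1.**

*(a) The supremum $\eta^\star$ of the constants $c$ for which $c\phi^*$ is achievable satisfies*
$$\frac1{5+\log(1/\lambda)}\le\eta^\star\le\frac{10.5}{\log(1/\lambda)} .$$
*In particular, $\eta^\star=0$ when $I_\epsilon=0$.*

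*(b) Let $I_\epsilon=0$. A nondecreasing $\phi\ge0$ agrees with an achievable curve on some interval $(s_e,r]$ if and only if*
$$\int_{s_e}^{s_e+1}\frac{\phi(s)}{(s-s_e)^2}\,ds<\infty .$$
*This criterion also holds with $\kappa n$ channel uses of unit average power, for every fixed bandwidth ratio $\kappa>0$.*

For widely separated receivers the gap closes. Call $(\eta_1,\dots,\eta_K)\ge0$ achievable at $s_1,\dots,s_K$ if some achievable curve has $\eta(s_k)\ge\eta_k$ for all $k$.

**Theorem 2.** *Let $s_e<s_1<\dots<s_K$, $u_k=u(s_k)$ and $u_0=\lambda$. Every tuple with $\sum_k\eta_k\le1$ is achievable by separate source and channel coding. Suppose that $u_k\ge\Lambda u_{k-1}$ for all $k$, with $\Lambda>4$. Then every achievable tuple satisfies*
$$\sum_{k=1}^K\eta_k\le1+c\,(\log\Lambda)^{-1/4},$$
*where $c$ is an absolute constant.*

Without an eavesdropper, uncoded transmission gives all $K$ receivers their optimum simultaneously.

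**Theorem 3.** *Let $I_\epsilon=0$. Let $s_e<s_1<s_2$ vary so that $\phi^*(s_1)\to0$, $\phi^*(s_2)/\phi^*(s_1)\to\infty$ and $s_e/s_1\to\theta\in[0,1]$. Then the set of achievable pairs converges in Hausdorff distance to*
$$\{(\eta_1,\eta_2)\ge0:\ \eta_1\le1,\ \ \theta\eta_1+\eta_2\le1\}.$$

The unbounded loss in Corollary 1 occurs near the eavesdropper's SNR, where $\phi^*$ is small. Measured in $D$ instead of $\phi$, the loss need not exceed a factor of two (Section II).

We now discuss earlier work. For a fixed design SNR, the hybrid scheme of [1] has high-SNR efficiency $O(I_\epsilon)$. Bagherikaram and Plataniotis [6, eq. (52)] gave a hybrid scheme whose distortion formula has exponent $-1$ even at $I_\epsilon=0$. Villard, Piantanida and Shamai [7] developed secure hybrid coding with side information. Yu, Li and Li [8] used rotations indexed by a shared key for secure broadcasting. The outer bounds in these works treat each receiver separately, and we know of no published bound for the present model that ties different SNRs together.

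Without secrecy, such bounds were obtained for bandwidth mismatch by Reznic, Feder and Zamir [9] and by Tian, Diggavi and Shamai [10]. They combine Ozarow's auxiliary noisy copy of the source [11] with inequalities of entropy power type. We use the same auxiliary variable together with a different inequality, Lemma 2. Our scheme is assembled from known parts, and the converses are the main contribution.

## II. Hybrid scheme using layered secrecy coding and a keyed rotation

We design for zero leakage rate at SNR $s_0$. By (1), a unit-power code of this kind leaks at most $I_\epsilon$ at $s_e$.

**Lemma 1.** *Let $s_0<r_1<\dots<r_d$, $0=\phi_0\le\dots\le\phi_d$, $\gamma\ge0$ and $P>0$ satisfy*
$$\sum_{j=1}^d\frac{\phi_j-\phi_{j-1}}{r_j-s_0}+(1+\phi_d)\frac{\gamma r_d}{r_d-s_0}\le\frac P{1+Ps_0}.\tag{3}$$
*Then there are codes of power $P$ with $I(V;Y_{s_0})=o(n)$ and with SDR at least $\phi_j-o(1)$ at each $r_j$. At any finitely many prescribed $s\ge r_d$, their SDR is at least $\gamma s-o(1)$.*

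*Proof.* By shrinking $\gamma$ and the $\phi_j$ slightly, we may assume that (3) is strict. The slack absorbs the usual small rate and power margins, which we omit.

*Digital part.* We use superposition with binning [12], [13]. Take $p_0\ge\dots\ge p_d=\gamma$. Layer $j$ is a Gaussian codebook of power $p_{j-1}-p_j$ and rate $C(p_{j-1}r_j)-C(p_jr_j)$. It is split into bins of $e^{nR_j'}$ codewords, where $R'_j=C(p_{j-1}s_0)-C(p_js_0)$. A uniform message selects a bin, and private randomness selects a codeword in it. Let $X^{\rm d}$ be the sum of the codewords and $M$ the tuple of messages.

Suppose that an independent $\mathcal N(0,\gamma I)$ signal is added to $X^{\rm d}$. A receiver with $s\ge r_j$ can then decode the codewords of layers $1,\dots,j$ successively. A receiver at $s_0$ that is given $M$ can decode all the codewords. Also $I(X^{\rm d};Y_{s_0})\le n[C(p_0s_0)-C(\gamma s_0)]=n\sum_jR_j'$. Fano's inequality therefore gives
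$$I(M;Y_{s_0})=I(X^{\rm d};Y_{s_0})-I(X^{\rm d};Y_{s_0}|M)=o(n).\tag{4}$$
Fix codebooks with these properties. With $\pi_j=p_j/(1+p_js_0)$, the message rate $R_j$ of layer $j$ satisfies
$$e^{2R_j}=\frac{1+\pi_{j-1}(r_j-s_0)}{1+\pi_j(r_j-s_0)}.$$

The layers carry a successive refinement description of the source [14], with cumulative rates $C(\phi_j)$. The last layer also carries a key of rate $C(\gamma s_0)$. So we need $e^{2R_j}=E_j/E_{j-1}$, where $E_j=1+\phi_j$ for $j<d$ and $E_d=(1+\phi_d)(1+\gamma s_0)$. Equivalently,
$$E_{j-1}\pi_{j-1}=E_j\pi_j+\frac{E_j-E_{j-1}}{r_j-s_0}.$$
This recursion defines $\pi_d\le\dots\le\pi_0$. Summing it shows that $\pi_0$ is the left side of (3), so $p_0\le P$.

*Analog part.* Take source blocks $V_1,\dots,V_B$ and $B+1$ channel blocks. For each $b$, draw public independent Haar orthogonal matrices $O_{b,1},\dots,O_{b,q}$, with $q=\lceil e^{nC(\gamma s_0)}\rceil$. Draw also a private uniform key $Q_b\in\{1,\dots,q\}$. Let $M_b$ consist of the descriptions of $V_b$ and the key $Q_b$. Each component of $M_b$ is given a public uniform cyclic shift, which makes $M_b$ uniform. In block $b$ we send
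$$X_b=X_b^{\rm d}+\sqrt\gamma\,O_{b,Q_b}V_b,$$
where $X_b^{\rm d}$ encodes $M_{b-1}$. We set $X_1^{\rm d}=0$ and let $V_{B+1}$ be private Gaussian noise.

The analog term is exactly $\mathcal N(0,\gamma I)$ and is independent of $X^{\rm d}_b$, so the digital analysis applies. A receiver at $r_j$ obtains SDR $\phi_j$. A receiver with $s\ge r_d$ subtracts $X_b^{\rm d}$, learns $Q_b$ from the next block, undoes the rotation and obtains SDR $\gamma s$. With estimates clipped to norm $2\sqrt n$, decoding errors add $o(1)$ to the distortion. Appendix A shows that the leakage, given the public randomness, is $o(n)$. One source block in $B+1$ goes unsent, which is negligible as $B\to\infty$.

Finally, concatenating codes averages their powers, leakage rates and distortions. By the law of large numbers, the public randomness can be replaced by a fixed list of its realizations. ∎

For example, take $P=d=1$, $\phi_1=0$, $r_1=2s_0$ and $\gamma=1/(2+2s_0)$. Then $\phi\ge\phi^*/2$ for $s\ge2s_0$, while $\phi^*\le1$ for smaller $s$. Hence $D$ is within a factor of two of its lower bound at every $s>s_e$.

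*Proof of the direct part of Theorem 1.* It suffices to meet $\phi$ on an arbitrary finite set of SNRs. Indeed, a diagonal argument then handles the rationals and the jumps of $\phi$, and monotonicity of $D$ handles the remaining points.

Let $\bar\eta=\sup\eta\le1/5$. Set $r_d=2s_0$ and $\gamma=\bar\eta/(1+s_0)$, so that $\gamma s\ge\phi(s)$. Let $r_1,\dots,r_{d-1}$ be the chosen SNRs below $2s_0$. Put $\phi_j=\phi(r_j)$ for $j<d$ and $\phi_d=\phi_{d-1}$. Then $\phi_d\le\bar\eta s_0/(1+s_0)$.

The sum in (3) equals $\int\tilde\phi(s)(s-s_0)^{-2}ds$, where $\tilde\phi$ is the step function that rises to $\phi_j$ at $r_j$. Split this integral at $2s_0$ and use $ds/(s-s_0)=d\log u+ds/s$ on the lower part. We find that $1+s_0$ times the left side of (3) is at most
$$\int_{s_e}^\infty\eta\,d\log u+\bar\eta\log2+\bar\eta+2\bar\eta(1+\bar\eta)\le\operatorname{cost}(\phi)\le1 .$$
So Lemma 1 applies with $P=1$. ∎

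## III. An outer bound for all codes

Fix a code. Lemmas 2 and 3 hold at every blocklength, and in them we allow $X\in\mathbb R^{\kappa n}$ with $E|X|^2\le\kappa n$. The matrix norm $\|\cdot\|$ is the Frobenius norm.

### A. A differential inequality

For $\tau\in[0,1)$ put $t=\tau/(1-\tau)$, so that $\partial_\tau=(1+t)^2\partial_t$. Let $U=\sqrt t\,V+Z'$, where $Z'$ is an independent standard Gaussian vector. Given $(U,Y_s)$, denote the conditional means by $\hat V,\hat X$, the conditional covariances by $\Phi_V,\Phi_X$, and the conditional cross-covariance of $V$ and $X$ by $\Psi$. Define
$$g=(1+t)\hat V-\sqrt t\,U,\qquad \Gamma=(1+t)\Phi_V-I,$$
$$w(\tau,s)=\tfrac1nE|g|^2,\qquad m(\tau,s)=\tfrac1nE\operatorname{tr}\Phi_X .$$
Since $g=(1+t)(\hat V-E[V|U])$, we have $w=(1+t)-(1+t)^2\frac1nE\operatorname{tr}\Phi_V$. In particular, $w(0,s)=1-D(s)$. Linear estimation gives $m\le\kappa/(1+s)$.

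We use the standard derivative formulas for Gaussian channels [15], [16]. The Jacobians of the conditional means are
$$\nabla_y\hat X=\sqrt s\,\Phi_X,\qquad\nabla_y\hat V=\sqrt s\,\Psi,\qquad\nabla_u\hat V=\sqrt t\,\Phi_V .$$
The derivative of an MMSE with respect to an SNR is minus the expected squared norm of the corresponding conditional covariance. This gives
$$\partial_sm=-\tfrac1nE\|\Phi_X\|^2,\qquad\partial_sw=\tfrac{(1+t)^2}nE\|\Psi\|^2,\qquad\partial_tw=\tfrac1nE\|\Gamma\|^2.\tag{5}$$
Let $J(\tau,s)=\frac2nI(U;Y_s)$. The I-MMSE formula gives
$$J(\tau,s)=\int_0^\tau w(\tau',s)\,d\tau',\qquad\partial_sJ=m(0,s)-m(\tau,s).\tag{6}$$
By data processing, $J(\tau,s_e)\le2L$.

**Lemma 2.** *For $s>0$ and $0<\tau<1$,*
$$(\partial_sw)^2\le\Big(\frac ms-\partial_sm\Big)\,\frac{\partial_\tau(tw)}t .$$

*Proof.* For a standard Gaussian $Z$ and a vector field $v(Z)$, let $\delta(v)=\langle Z,v\rangle-\operatorname{tr}\nabla v$. If a function $F$ and the field $v$ are smooth and square integrable together with their derivatives, then [17, Sec. 1.3]
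$$E[F\,\delta(v)]=E\langle\nabla F,v\rangle,\qquad E\,\delta(v)^2=E|v|^2+E\operatorname{tr}\big((\nabla v)^2\big).\tag{7}$$
All quantities below have finite moments of every order, because $V$ and $Z'$ are Gaussian and $\sqrt s(\hat X-X)=Z-E[Z|U,Y_s]$. We bound the second moment of $\xi=\langle g,V-\hat V\rangle$ from both sides.

First apply (7) in the channel noise $Z$, with $(V,X,Z')$ fixed, to $v=\hat X-X$. We have $\nabla v=\sqrt s\,\Phi_X$ and
$$\nabla\xi=\sqrt s\,\Psi^T\big[(1+t)(V-\hat V)-g\big].$$
The term with $g$ contributes nothing to $E\langle\nabla\xi,v\rangle$, since $E[v|U,Y_s]=0$. Hence
$$E[\xi\,\delta(v)]=-\sqrt s\,(1+t)E\|\Psi\|^2=-\frac{n\sqrt s\,\partial_sw}{1+t},\qquad E\,\delta(v)^2=n(m-s\,\partial_sm).$$
By Cauchy–Schwarz,
$$(\partial_sw)^2\le(1+t)^2\Big(\frac ms-\partial_sm\Big)\frac{E\xi^2}n.\tag{8}$$

Next apply (7) in $Z'$ to the field $g$, whose Jacobian is $\sqrt t\,\Gamma$. Since $Z'=U-\sqrt tV$, the variable $\delta(g)$ equals $-\sqrt t\,\xi$ plus a function of $(U,Y_s)$. Also $E[\xi|U,Y_s]=0$. Therefore
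$$tE\xi^2\le E\,\delta(g)^2=E|g|^2+tE\|\Gamma\|^2=n\,\partial_t(tw).$$
Substituting this into (8) completes the proof. ∎

Related integrations by parts are used to prove overlap concentration in Bayesian inference [18].

To see what Lemma 2 adds, take $I_\epsilon=0$ and consider $m=1/(1+s+t(1+s_e))$ and $w=(1+t)(s-s_e)m$. These functions correspond to $\phi=\phi^*$. They satisfy (6), and they meet the entropy power condition $\partial_sm\le-m^2$ with equality. They violate Lemma 2 near $s_e$, where $w$ vanishes but $\partial_sw$ does not.

### B. The integrated bound

Let $\psi(\tau)=12\tau(1-\tau)^2$ and $W(s)=\int_0^1\psi(\tau)w(\tau,s)\,d\tau$. Then
$$\int_a^1\psi=(1-a)^3(1+3a)\le\tfrac{256}{243}(1-a).$$
By (5), $w$ is nondecreasing in $\tau$. Since $w$ is also nonnegative, it follows from (6) that
$$W(s)\ge(1-\tau)^3w(\tau,s),\qquad W(s)\ge1-D(s),\qquad W(s_e)\le\tfrac{256}{243}\,2L.\tag{9}$$

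**Lemma 3.** *For every $\sigma\in(0,s_e)$,*
$$\int_{s_e}^\infty\frac{4\sigma s\,W(s)}{(s^2-\sigma^2)^2}\,ds\le\frac{8\kappa}{1+s_e}+\frac{4.22\,L}{s_e-\sigma}.$$

*Proof.* Let $\nu(\tau)=6\tau(1-\tau)$ and $\mu(s)=\int_0^1\nu\,(m/s-\partial_sm)\,d\tau$. Then
$$W'(s)^2\overset{(a)}\le\mu(s)\int_0^124(1-\tau)^4\,\partial_\tau(tw)\,d\tau\overset{(b)}=\mu(s)\int_0^196(1-\tau)^3\,tw\,d\tau=8\mu(s)W(s).$$
Step (a) uses Lemma 2, Cauchy–Schwarz and $\psi^2/(\nu t)=24(1-\tau)^4$. Step (b) is integration by parts. Its boundary terms vanish because $w\le1+t$.

Since $m/s^2-\partial_sm/s=-\partial_s(m/s)$ and $\int\nu=1$,
$$\int_{s_e}^\infty\frac\sigma s\,\mu(s)\,ds\le\frac{\kappa}{1+s_e}.$$
We finish with the usual proof of Hardy's inequality. Put $\zeta(s)=(s^2-\sigma^2)/(2\sigma)$ and $H=\int_{s_e}^RW\zeta'\zeta^{-2}ds$. Integration by parts and Cauchy–Schwarz give
$$H\le\frac{W(s_e)}{\zeta(s_e)}+\int_{s_e}^R\frac{\sqrt{8\mu W}}\zeta\,ds\le\frac{W(s_e)}{s_e-\sigma}+\sqrt{\frac{8\kappa H}{1+s_e}} .$$
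Thus $H\le8\kappa/(1+s_e)+2W(s_e)/(s_e-\sigma)$. Apply (9) and let $R\to\infty$. ∎

*Proof of the converse part of Theorem 1.* It suffices to treat one code with $L\le I_\epsilon$, where $I_\epsilon>0$. The general case follows by using a slightly larger leakage bound and applying Fatou's lemma.

Take $\kappa=1$ and $\sigma=s_0$. Since $2I_\epsilon\le(s_e-s_0)/(1+s_0)$, Lemma 3 gives
$$(1+s_0)\int_{s_e}^\infty\frac{4s_0s\,W(s)}{(s^2-s_0^2)^2}\,ds\le10.11.\tag{10}$$
By (2),
$$1-D(s)=\frac{\phi}{1+\phi}\ge\frac\phi{1+\phi^*}=\eta(s)\,\frac{s-s_0}{1+s}.\tag{11}$$
Combine (9)–(11) with $(1+s_0)/(1+s)\ge s_0/s$ to get
$$\int_{s_e}^\infty\eta\,\frac{4s_0s}{(s+s_0)^2}\,d\log u\le10.11 .$$
The fraction equals $1-u^2/(2-u)^2$. As $\eta\le1$, replacing it by $1$ adds at most $\int_0^1u(2-u)^{-2}du=1-\log2<0.31$. ∎

*Proof of Corollary 1.* Part (a) follows from $\int_{s_e}^\infty d\log u=\log(1/\lambda)$.

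For necessity in (b), let $L\to0$ and then $\sigma\uparrow s_e$ in Lemma 3, using $W\ge1-D$ and Fatou's lemma.

For sufficiency, let $\phi_r=\min(\phi,\phi(r))$ and $H_r=\int_{s_e}^\infty\phi_r(s)(s-s_e)^{-2}ds$. Dominated convergence gives $H_r\to0$ as $r\downarrow s_e$. Monotonicity gives $\phi_r(s)/(s-s_e)\le H_r$. Hence $\operatorname{cost}(\phi_r)\le6(1+s_e)H_r\to0$, which settles $\kappa=1$. For $\kappa>1$, leave the extra channel uses idle. For $\kappa<1$, send only $\kappa n$ source samples, with the curve $2\phi_r/\kappa$ and $r$ close to $s_e$. ∎

## IV. Exact regions for widely separated receivers

We return to $\kappa=1$. Fix a code and $\tau$, and put
$$A(s)=\int_{s_e}^sm(0,r)\,dr,\qquad\alpha(s)=(1+s_e)\frac{e^{A(s)}-1}{s-s_e}.$$
Define $\tilde A$ and $\tilde\alpha$ in the same way from $m(\tau,\cdot)$.

By (5), $\partial_sm\le-m^2$. So $e^A$ and $e^{\tilde A}$ are concave, which is a form of Costa's inequality [19]. Hence $\alpha$ and $\tilde\alpha$ are nonincreasing. Since $1\le e^{\tilde A}\le e^A\le(1+s)/(1+s_e)$, we have $\tilde\alpha\le\alpha\le1$ and
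$$(1+s_e)\frac{A-\tilde A}{s-s_e}\le\alpha-\tilde\alpha\le(1+s)\frac{A-\tilde A}{s-s_e}.\tag{12}$$
Equation (6) and the first inequality in (1) give
$$A(s)-\tilde A(s)=J(\tau,s)-J(\tau,s_e),\qquad1+\phi(s)\le e^{2L+A(s)}.\tag{13}$$

### A. Many receivers near the eavesdropper

*Proof of Theorem 2.* For the direct part, use Lemma 1 with $\gamma=0$, $r_k=s_k$ and $\phi_k=\max_{j\le k}\eta_j\phi^*(s_j)$. The left side of (3) is then at most $\sum_k\eta_k/(1+s_0)$.

For the converse, we may again treat one code with $L\le I_\epsilon$ and $I_\epsilon>0$, at the price of an arbitrarily small decrease in $\Lambda$. Let $\eta_k$ be its efficiencies. Note that $(s_e-s_0)/(s_k-s_0)\le\lambda/u_k\le\Lambda^{-k}$.

For $k<K$ we have $u_k\le1/\Lambda$, so $(1+s_0)/(1+s_k)\ge1-1/\Lambda$. Also
$$\tau(1-D(s_k))\le J(\tau,s_k)\le2I_\epsilon+(A-\tilde A)(s_k).$$
With (11) and (12), this gives
$$\tau(1-1/\Lambda)\,\eta_k\le\Lambda^{-k}+(\alpha-\tilde\alpha)(s_k).$$
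For the last receiver, (13) gives $\eta_K\le\Lambda^{-K}+\alpha(s_K)$.

For $k<K$, choose any $r_k$ with $u_k\le u(r_k)\le\Lambda u_k/2$. Then $s_k\le r_k\le s_{k+1}$. With the convention $\alpha(r_0)=1$, monotonicity gives
$$(\alpha-\tilde\alpha)(s_k)\le\alpha(r_{k-1})-\alpha(r_k)+(\alpha-\tilde\alpha)(r_k),\qquad\alpha(s_K)\le\alpha(r_{K-1}).$$
The sum telescopes, and we obtain
$$\tau(1-1/\Lambda)\sum_k\eta_k\le1+\frac1{\Lambda-1}+\sum_{k<K}(\alpha-\tilde\alpha)(r_k).\tag{14}$$

On the intervals allowed for the $r_k$, we have $1+r\le2(1+s_0)$ and $r-s_e\ge(r-s_0)/2$. By (9), $A-\tilde A\le J\le w\le W/(1-\tau)^3$. So (12) yields
$$(\alpha-\tilde\alpha)(r)\le\frac4{(1-\tau)^3}\cdot\frac{(1+s_0)W(r)}{r-s_0}.$$
By (10) and $(r+s_0)^2\le4r^2$, the last fraction has integral at most $10.11$ against $d\log u$. The intervals are disjoint, and each has measure $\log(\Lambda/2)$. We can therefore choose the $r_k$ so that the last sum in (14) is at most
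$$\frac{41}{(1-\tau)^3\log(\Lambda/2)}.$$
Taking $1-\tau=\frac12(\log\Lambda)^{-1/4}$ completes the proof. ∎

### B. Two receivers

The case $\theta<1$ of Theorem 3 needs one more inequality, which is proved in Appendix B.

**Lemma 4.** *For every $\varepsilon>0$ there is $\Lambda<\infty$ such that, for every code and all $0<s_e<s_1$,*
$$\frac{s_e}{s_1}\,(1-D(s_1))\le2L+(s_1-s_e)\big(1-m(0,\Lambda s_1)\big)+\varepsilon s_1 .$$

*Proof of Theorem 3.* If $\theta=1$, then $u_1\le(s_1-s_e)/s_e\to0$ and $u_2\ge\frac12\min\{1,(s_2-s_e)/s_e\}$. Hence $u_2/u_1\to\infty$, and Theorem 2 applies. So let $\theta<1$. Then $s_1\to0$ and $s_2/s_1\to\infty$.

*Converse.* We may take codes with $L=o(s_1)$. Put $m_*=m(0,\Lambda s_1)$. Lemma 4 and (11) give
$$\theta\eta_1\le1-m_*+\frac{\varepsilon}{1-\theta}+o(1).$$
Choose $r\le s_2$ with $r\to0$ and $r/s_1\to\infty$. Then $A(r)\le\Lambda s_1+rm_*$. By (13),
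$$\eta_2\le\alpha(s_2)+o(1)\le\alpha(r)+o(1)\le m_*+o(1).$$
Add the two bounds and let $\varepsilon\to0$. The bound $\eta_1\le1$ is (2).

*Achievability.* Let $0\le\eta_1\le1$ and $\eta_2=1-\theta\eta_1$. Put $\gamma=\eta_2$ and $\beta=(1-\theta)\eta_1/\eta_2\le1$. We use Lemma 1 twice, with $d=1$ and $\phi_1=0$.

On a fraction $\beta$ of the samples take $r_1=s_1$, which needs power $\gamma/(1-\theta)+o(1)$. On the rest take $r_1=s_2$, which needs power $\gamma+o(1)$. The average power tends to $\eta_2+\theta\eta_1=1$, so a vanishing reduction of $\gamma$ meets the constraint.

Receiver 2 obtains SDR $\gamma s_2$ on both parts. Receiver 1 obtains $1-D\ge\beta\gamma s_1(1-o(1))$, which is efficiency $\eta_1-o(1)$. ∎

## V. Conclusion

At matched bandwidth, one integral condition together with the pointwise bound (2) describes all achievable SDR curves to within 12 dB. Far above the eavesdropper's SNR, a keyed analog signal degrades gracefully even with zero leakage rate. Near that SNR, efficiency must be divided among the scales of the receiver's advantage. When those scales are widely separated, no code does asymptotically better than separation.

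We have not found the exact region for receivers with comparable advantages, or the sharp constant in the $1/\log(1/I_\epsilon)$ law.

## Appendix A: Leakage of the hybrid scheme

Let $T_b$ consist of $V_b$ and its public matrices and shifts. The output at SNR $s_0$ in block $b$ is $Y_b=\sqrt{s_0}X^{\rm d}_b+N_b$, where $N_b=\sqrt{\gamma s_0}\,O_{b,Q_b}V_b+Z_b$.

We first show that $I(T_b;N_b)=o(n)$, by a resolvability argument [20]. Drop the index $b$. Let $\varphi$ and $p$ be the Gaussian densities of $Z$ and $N$, and let $\bar p$ be the density of $N$ given $|V|$. Then
$$I\big(T;N\,\big|\,|V|\big)\overset{(a)}\le E\log\Big(1+\frac{\varphi(Z)}{q\,\bar p(N)}\Big)\overset{(b)}\le E\log\Big(1+\frac{\varphi(Z)}{q\,p(N)}\Big)+\log2\overset{(c)}=O(\sqrt n).$$
Step (a) is Jensen's inequality over the unused rotations. Step (b) uses $1+xy\le(1+x)(1+y)$ and $E[p(N)/\bar p(N)]=1$. Step (c) holds because $\log(\varphi(Z)/p(N))$ has variance $O(n)$ and mean $nC(\gamma s_0)\le\log q$.

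The direction of $O_QV$ is independent of $|V|$, and $\operatorname{Var}|V|\le1$. Conditioning on that direction gives $I(|V|;N)\le C(\gamma s_0)$, which proves the claim.

Now let $F_b=(T_b,Y_{b+1},\dots,T_B,Y_{B+1})$, with $F_{B+1}$ empty. Let $\Delta_b$ be the relative entropy between the law of $(N_b,F_b)$ and the product of the laws of its listed entries. Then $\Delta_{B+1}=0$, and the chain rule gives
$$\Delta_b-\Delta_{b+1}=I(N_b;T_b)+I(N_b,T_b;Y_{b+1})+\big[I(N_b,T_b,Y_{b+1};F_{b+1})-I(N_{b+1};F_{b+1})\big].$$
The second term is at most $I(M_b;Y_{b+1})$, which is $o(n)$ by (4). The bracket is nonpositive, because $(N_b,T_b,X^{\rm d}_{b+1})$ is independent of $(N_{b+1},F_{b+1})$. Hence $\Delta_1=o(n)$. Since $Y_1=N_1$,
$$I(T_1,\dots,T_B;Y_1,\dots,Y_{B+1})\le\Delta_1=o(n).\qquad∎$$

## Appendix B: Proof of Lemma 4

We reveal an extra observation, in the spirit of the pinning method [21], after which the estimate of $V$ is nearly linear in the channel output. All implied constants are absolute. Let $\varepsilon\le1/2$ and $\log\Lambda=\varepsilon^{-3}$. It suffices to prove the lemma with $2\Lambda$ in place of $\Lambda$ and with error $O(\sqrt\varepsilon\,s_1)$.

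*Step 1: a linear estimate.* Let $S=(U,Y'_s)$, where $Y'_s$ is a channel output with fresh noise. Here $\hat V,\hat X,\Phi_V,\Phi_X,\Psi,\Gamma$ are computed given $S$.

Let $\Pi_V$ project onto the eigenvectors of $\Phi_V$ with eigenvalue at most $2$. Let $\Pi_X$ project onto those of $\Phi_X$ with eigenvalue at most $\varepsilon/s_1$. Put $\Psi_0=\Pi_V\Psi\Pi_X$. We have $\Psi=\Phi_V^{1/2}R\,\Phi_X^{1/2}$ for a contraction $R$, and $\|(I-\Pi_V)\Phi_V\|\le2\|\Gamma\|$. Therefore
$$\|\Psi_0\|_{\rm op}^2\le\frac{2\varepsilon}{s_1},\qquad E\|\Psi_0\|^2\le2n,\qquad\|\Psi\|^2-\|\Psi_0\|^2\le2\|\Gamma\|\|\Phi_X\|+\frac{2s_1}\varepsilon\|\Phi_X\|^2.\tag{15}$$
For $r\le s_1$, define
$$\tilde V_r=\hat V+\sqrt r\,\Psi_0(Y_r-\sqrt r\hat X),\qquad e_r=\tfrac1nE\big|E[V|S,Y_r]-\tilde V_r\big|^2 .$$
Expanding the square shows that $\tilde V_r$ improves on $\hat V$ in mean square error by at least $r(1-\varepsilon)E\|\Psi_0\|^2$. The conditional mean improves on $\hat V$ by $n[f(s+r)-f(s)]$, where $f=w(\tau,\cdot)/(1+t)^2$ and $f'=E\|\Psi\|^2/n$. By orthogonality, (5) and (15),
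$$e_r\le\big[f(s+r)-f(s)-rf'(s)\big]+2r\Big[\sqrt{\partial_\tau w\,|\partial_sm|}+\frac{s_1}\varepsilon|\partial_sm|+\varepsilon\Big].\tag{16}$$

*Step 2: choosing $(\tau,s)$.* Let $\operatorname{Av}$ denote the average over $\tau$ uniform on $[0,\varepsilon]$ and $s$ log-uniform on $[s_1,\Lambda s_1]$. We have $J\le s$ for every $\tau$, and $w$ is nondecreasing in $\tau$. So $J\le\varepsilon s$ and $w\le2s$ for $\tau\le\varepsilon$. With $m\le 1$, this gives
$$\operatorname{Av}[\partial_\tau w/s]\le2/\varepsilon,\qquad\operatorname{Av}[s|\partial_sm|]\le1/\log\Lambda .$$
By Cauchy–Schwarz, the second bracket in (16) has average $O(\varepsilon)$.

Suppose $F$ is nondecreasing and absolutely continuous, with $0\le F(x)\le cx$. For $r\le s_1$, integration by parts gives
$$\operatorname{Av}[F'(s+r)]\le4c,\qquad\operatorname{Av}[F'(s+r)-F'(s)]\le\frac{10c}{\log\Lambda}.$$
The second bound uses
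$$\int_{s_1}^\infty\frac{F(s+r)-F(s)}{s^2}\,ds\le\int_{s_1}^\infty\frac{4s_1F'(x)}{x^2}\,dx\le8c.$$
Apply the first bound to $J(\tau,\cdot)$. Apply the second to $f$ and integrate over $r$. With (6) and (16), we find a point $(\tau,s)$ at which
$$\frac{e_{s_e}+e_{s_1}}{s_1}+\big[m(0,s+s_1)-m(\tau,s+s_1)\big]=O(\varepsilon).\tag{17}$$
Each term is nonnegative. Fix this point.

*Step 3: a comparison of norms.* Write $\theta=s_e/s_1$ and $Y=Y_{s_1}$. Realize the eavesdropper's output as $Y_e=\sqrt\theta\,Y+\sqrt{1-\theta}\,N$, with $N$ an independent standard Gaussian vector. Put $\Delta=\sqrt{s_1}\,\Psi_0(Y-\sqrt{s_1}\hat X)$. Then
$$\tilde V_{s_1}=\hat V+\Delta,\qquad\tilde V_{s_e}=\hat V+\theta\Delta+\sqrt{\theta(1-\theta)s_1}\;\Psi_0N .$$
Let $a,\bar\Delta,\bar\Psi$ be the conditional means of $\hat V,\Delta,\Psi_0$ given $Y$. We claim that
$$E|\bar\Delta|^2=s_1E\|\bar\Psi\|^2+O(\sqrt\varepsilon\,s_1n).\tag{18}$$

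Let $S'$ be a conditionally independent copy of $S$ given $Y$, and let $\Delta',\Psi_0'$ be computed from it. Then $E|\bar\Delta|^2=E\langle\Delta,\Delta'\rangle$. The expected relative entropy of the law of $Y$ given $(S,S')$, with respect to $\mathcal N(0,I)$, is at most
$$D_{\rm KL}\big(P_Y\,\|\,\mathcal N(0,I)\big)+2I(X;Y)\le s_1n.$$
Talagrand's inequality [22] bounds the squared Wasserstein distance to $\mathcal N(0,I)$ by twice the relative entropy. So there is a standard Gaussian $G$, independent of $(S,S')$, with $E|Y-G|^2\le2s_1n$.

By (15), $E|\Delta-\sqrt{s_1}\Psi_0G|^2=O(\varepsilon s_1n)$ and $E|\sqrt{s_1}\Psi_0G|^2\le2s_1n$. The same holds for the primed copy. Since $E\langle\Psi_0G,\Psi_0'G\rangle=E\|\bar\Psi\|^2$, the claim follows.

Consequently,
$$\begin{aligned}E\big|E[\tilde V_{s_e}|Y,Y_e]\big|^2&=E|a+\theta\bar\Delta|^2+\theta(1-\theta)s_1E\|\bar\Psi\|^2\\&\overset{(a)}=(1-\theta)E|a|^2+\theta E|a+\bar\Delta|^2+O(\sqrt\varepsilon\,s_1n)\\&\overset{(b)}\ge\theta n\,(1-D(s_1))-O(\sqrt\varepsilon\,s_1n).\end{aligned}\tag{19}$$
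Step (a) is (18). Step (b) uses $a+\bar\Delta=E[\tilde V_{s_1}|Y]$, the bound (17) and $1-D(s_1)\le s_1$.

*Step 4: the information bound.* Draw $V'$ from the law of $V$ given $(S,Y_e)$, conditionally independently of $Y$. Then $(V',Y_e)$ has the law of $(V,Y_e)$. By (17), $E[V'|Y,Y_e]$ differs from $E[\tilde V_{s_e}|Y,Y_e]$ by $O(\varepsilon s_1n)$ in mean square. Hence
$$\begin{aligned}\theta(1-D(s_1))-O(\sqrt\varepsilon\,s_1)&\overset{(a)}\le\tfrac1nE\big|E[V'|Y,Y_e]\big|^2\overset{(b)}\le\tfrac2nI(V';Y,Y_e)\\&\overset{(c)}\le2L+\tfrac2nI(S;Y|Y_e)\\&\overset{(d)}=2L+\int_{s_e}^{s_1}\big[m(0,r)-m(\tau,s+r)\big]\,dr .\end{aligned}$$
Step (a) follows from (19). Step (b) is the Gaussian rate distortion bound, (c) is data processing, and (d) is the I-MMSE formula. By (17) and monotonicity, the integrand is at most $1-m(0,2\Lambda s_1)+O(\varepsilon)$. ∎
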